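# The Team Assignment Problem and Factors with Listed Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an extension of the paired assignment problem in which every task has several roles and an explicit list of admissible staffing vectors. The total weight of the assigned agents can be maximized in polynomial time if every list is a jump system. Any other list, used together with paired tasks, makes the problem NP-hard. The algorithm solves a more general problem: put integers on the edges of a graph so that the vector at each vertex belongs to an explicitly listed jump system. No bound on the degrees or on the values is needed. In particular, Boolean edge constraint satisfaction is polynomial for arbitrary listed delta-matroids, even or not. Weights on arcs are not covered.

## Keywords

Assignment Problems, General Factors, Jump Systems, Delta-Matroids, Graph Algorithms

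## 1. Introduction

### 1.1. Problem Definition

In the paired assignment problem [1], a task is completed only if it gets two agents. We allow more general staffing rules. Each task $j$ has a set of roles and a nonempty list $L_j$ of nonnegative integer vectors. A vector of the list tells how many agents work in each role. An arc $p\to r$ means that agent $p$ is qualified for role $r$, and agent $p$ has a rational weight $c_p$. The **team assignment problem** is

$$\max \sum_p c_p\sum_r x_{pr} \tag{1}$$

$$\text{s.t. } \sum_r x_{pr}\le 1 \quad\text{for each agent } p, \tag{2}$$

$$\Big(\sum_p x_{pr}\Big)_{r\text{ a role of }j}\in L_j \quad\text{for each task } j, \tag{3}$$

$$x_{pr}\text{ binary for each arc } p\to r. \tag{4}$$

With unit weights and the **paired list** $\{(0,0),(1,1)\}$ at every task, this includes the problem of [1].

**Definition 1** A *step* from $x$ toward $y$ is a signed unit vector $a$ with $\|x+a-y\|_1<\|x-y\|_1$. A finite nonempty set $J$ of integer vectors is a *jump system* if, for all $x,y\in J$ and every step $a$ from $x$ toward $y$, either $x+a\in J$ or $x+a+b\in J$ for some step $b$ from $x+a$ toward $y$. A jump system of binary vectors is a *delta-matroid*.

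In the **factor problem** we are given a multigraph and, at each vertex, a jump system whose coordinates are the incident edges. Each jump system is given as a list of its vectors. We must assign an integer to every edge so that each vertex gets a vector from its list.

### 1.2. Applications

A hospital unit may accept only certain combinations of doctors, nurses and technicians. A project may be left unstaffed, or run by a pair or a larger group, but not by one person. Both situations are described by staffing lists.

Suppose the edges of a graph are colored, and each vertex lists the admissible vectors of its degrees in the colors. If the lists are jump systems, then finding an admissible subgraph reduces to the factor problem. With one color this is the general factor problem.

A Boolean constraint satisfaction problem in which each variable occurs in two constraints is called an *edge CSP*. With delta-matroid constraints, it is the binary case of the factor problem.

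### 1.3. Literature Review

Melkonian [1] asked about node weights and about tasks with other requirements. Matching with lower quotas is NP-hard already for teams of three [2]. Cornuéjols [3] solved the general factor problem for degree lists that are one-dimensional jump systems. Its weighted version is solved in [4] [5] [6]. Delta-matroids and jump systems are developed in [7] [8].

Feder [9] reduced the classification of Boolean edge CSPs with constants to the case of delta-matroids. Several classes of them were shown to be tractable ([9] [10] [11]). The closest result to ours is due to Kazda, Kolmogorov and Rolínek [12]. They solve edge CSPs with listed *even* delta-matroids, in which all tuples have the same parity, and with a larger class called efficiently coverable. Mömke [13] gives optimality certificates for valuated even delta-matroids. These results do not cover arbitrary delta-matroids. A membership oracle cannot replace the lists, because of the lower bound for matroid parity [14].

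We borrow three ideas. Keeping a list of nearly perfect solutions comes from the matching algorithm of Lovász and Plummer [15]. Our classes imitate the Gallai–Edmonds decomposition. The indicator variables of Section 3.3 resemble those in the blossom contraction of [12].

### 1.4. Our Results

We show that the factor problem can be solved by a deterministic algorithm in time polynomial in the total size of the lists (Theorem 2). It follows that team assignment is polynomial when all the lists are jump systems. Allowing any one other list along with the paired list makes it NP-hard (Theorem 3). We also complete Feder's classification for finite Boolean languages with constants (Corollary 1).

Without evenness, an augmenting path may be able to end at a vertex only after many edges at that vertex have been set in a particular way. Our basic search can miss such a path, but its failures have a restricted form (Theorem 1). Two parity arguments then turn this incomplete search into an exact algorithm. We do not try to minimize the degree of the polynomial.

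### 1.5. Outline of Paper

Section 2 introduces binary networks. The basic search is given in Section 3, and the algorithm for the factor problem in Section 4. Section 5 gives the classifications, and Section 6 lists open questions.

## 2. Networks, Walks and Circuits

The values of one coordinate of a jump system never skip two consecutive integers. So the range of a coordinate is at most twice the length of the list. Also, the intersection of a jump system with a box is a jump system or is empty. We may therefore assume that each edge ranges over a set $\{0,\dots,m\}$ of polynomial size. Loops are removed by subdividing them with equality constraints.

Replace each edge by a **bundle** of $m$ parallel binary edges. A vertex accepts a binary tuple if its **count vector**, which gives the number of ones in each bundle, is in the list. We write $z\oplus a$ for $z$ with position $a$ flipped, and $z\triangle z'$ for the set of positions where $z$ and $z'$ differ. The set $D$ of accepted tuples is a delta-matroid:

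**(E)** If $z,z'\in D$ and $a\in z\triangle z'$, then $z\oplus\{a,b\}\in D$ for some $b\in z\triangle z'$, possibly $b=a$.

Indeed, if $z$ and $z'$ differ in the opposite direction at another position of the bundle of $a$, take that position as $b$. Otherwise apply Definition 1 to the count vectors. In the same way, every exchange property of count vectors gives one of binary tuples.

A **permutation** will always mean a permutation of edges inside bundles. Sets that are closed under permutations may be exponentially large, and we store them by representatives.

**Definition 2** A *network* is a loopless multigraph, divided into bundles, with such a delta-matroid $D_w$ on the half-edges at each vertex $w$. It may also have *ports*, which are half-edges with no other end. A *state* $x$ chooses a tuple $x_w\in D_w$ at every vertex. A *hole* is an edge whose halves have different values. A *solution* is a state without holes.

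*Pinning* a position means fixing its value and deleting it. Pinning and projection preserve (E). Pinning does not lengthen a list, and separating one edge from its bundle at most doubles it.

Let $a$ be a half of a hole, at vertex $w$. Flip $a$ and at most one other half-edge at $w$, staying in $D_w$. This is a **move** if the hole goes to another edge, and a **reduction** if the number of holes decreases. Moves are reversible and preserve the parity of every tuple.

Suppose a state $u$ differs from a state $v$ on a hole of $u$. Repeated use of (E) lets us **walk** that hole toward $v$, flipping only positions that differ from $v$. If there are no ports, the walk ends with a reduction, or at a hole of $v$ on which the two states agree.

Let $R$ be the set of port patterns of the solutions. A solution with a given pattern is its **witness**. Apply (E) at a port where two witnesses differ, and walk the resulting hole. The walk changes at most one more port. Thus $R$ satisfies (E), and its count vectors form a jump system [8]. Witnesses for these exchanges are found in polynomial time.

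**Lemma 1** *Let $u$ and $v$ be states with $k$ holes in a network without ports. For each edge on which they differ, suppose we have a state with $k$ holes, one of which is that edge. Then in polynomial time we can find a sequence of moves from $u$ that either reaches $v$ or is followed by a reduction.*

**Proof:** Walk the holes of $u$ toward $v$, so that the states agree on their holes. If they still differ on an edge $e$, walk the holes of $v$ toward the given state for $e$. After each move of $v$, walk the corresponding hole of $u$ toward the new $v$.

After each such round the states again agree on their holes, and the set of edges on which they differ has not grown. It loses $e$ when a hole arrives there. Thus the states eventually coincide, and we finish by reversing the moves of $v$. If $u$ meets a reduction, we stop. If $v$ does, we walk $u$ toward the reduced state, which forces a reduction. $\square$

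We regard a partial assignment as a set of literals. It is **independent** in $D$ if some tuple of $D$ contains it. A minimal dependent assignment is a **circuit**. The circuits of a projection of $D$ are exactly the circuits of $D$ on the remaining positions.

**Lemma 2** *Let $D$ be a delta-matroid.*

*(a) The independent subsets of any partial assignment $T$ form a matroid.*

*(b) If $z\in D$ disagrees with a circuit $C$ only at $a$, then $z\oplus\{a,b\}\in D$ for every other position $b$ of $C$.*

*(c) If $q\notin D$ has a neighbor in $D$, then $q$ contains exactly one circuit. Its positions are those $b$ with $q\oplus b\in D$.*

**Proof:** (a) Let $I\subseteq T$ be contained in $z\in D$. If some tuple contains more than $|I|$ literals of $T$, choose such a tuple closest to $z$. By (E) it contains $I$. So all maximal independent subsets of $T$ have the same size, and this holds for every $T$.

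(b) Apply (E) at $a$, toward a tuple that contains all of $C$ except its literal at $b$. A second position of $C$ must be flipped, and only $b$ is available.

(c) Every $b$ with $q\oplus b\in D$ is a position of every circuit in $q$. The converse follows from (b). $\square$

## 3. Search from a Single Hole

We write $[X,Y]$ for the smallest box containing $X$ and $Y$.

**Theorem 1** *Let $R$ be the jump system of port counts of a network. Suppose we are given $Y\in R$ with a witness, an integer vector $X$, and a step $g$ from $Y$ toward $X$. In polynomial time we can do one of the following:*

- *find a vector of $R\cap[Y+g,X]$ with a witness;*
- *conclude correctly that $X\in R$ implies $X-g\in R$.*

The proof takes up this section. If $X$ does not fit the bundle sizes, the second conclusion holds. Otherwise represent $X$ and $Y$ by patterns that are comparable in each bundle, and pin the ports where they agree. Join one port representing $g$ to a new vertex that accepts only the value of $X$, and call this edge $g$ too. Join each remaining bundle of ports to a new vertex that accepts everything.

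The witness is now a state $y$ whose only hole is $g$. Any solution gives the first outcome. For the second it is enough to establish the following.

**(★)** For every solution $t$ there is a state whose only hole is $g$, which agrees with $y$ on $g$ and has the same counts as $t$ on the bundles leading to the vertices that accept everything.

### 3.1. Records and Classes

The search **records** some states with one hole, beginning with $y$. Let $H$ be the union of the bundles containing their holes. All recorded states will agree with $y$ outside $H$. Their images under permutations of $H$ also count as recorded, but computations are done only for representatives.

A **key** is a triple $(w,x_w,e)$, where $x$ is a recorded state with hole $e$. A state with one hole is **familiar** if all its triples are keys. To **inspect** a state means the following. If it is a solution, we stop. If it is not familiar, we record it and restart the search, keeping the records.

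Up to permutations, a key is determined by $w$, a count vector, the edge $e$, and the value of $x_w$ on $e$ if $e$ meets $w$. So there are polynomially many restarts.

After each restart we inspect:

- **(C1)** the result of every move or reduction from a recorded state;
- **(C2)** for each recorded $x$ and each $e\in H$, the states on a walk from $x$ toward a recorded state with hole $e$.

By (C1), no edge of $H$ ends at a vertex that accepts everything.

Let $x[B\leftarrow x']$ be $x$ with its values on the edge set $B$ replaced by those of $x'$. We maintain a partition of $H$ into **classes**, initially $\{H\}$, with two properties:

- permutations map classes to classes;
- if recorded states $x,x'$ have their holes in a class $B$, then $x[B\leftarrow x']$ is a familiar state.

Applying a transposition shows that each class is a single edge or a union of bundles.

For each class $B$, fix a recorded state with its hole in $B$. Pin everything outside $B$ as in that state, and call the result $N_B$. States of $N_B$ can be inspected as states of the whole network. By the second property, each recorded state with its hole in $B$ restricts to a familiar state of $N_B$.

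**Definition 3** Let $B$ meet the vertex $w$, and let $(w,z,e)$ be a key with $e\in B$. The restriction $z_B$ is a *base* of $B$ at $w$. If $e$ has a half-edge $a$ at $w$, then $z_B\oplus a$ is an *entry* of $B$ at $w$.

For each class we do two more computations.

**(C3)** Using Lemma 1 in $N_B$, connect any two representatives of the recorded states with holes in $B$. Inspect all the states on the way.

**(C4)** For each $w$ that meets $B$, build a set $W_B$ of port patterns of $N_B-w$, with witnesses. Begin with the entries. Close the set under permutations and under (E), but apply (E) only *from* patterns within distance two of the restriction of a tuple of $D_w$. Every member is within distance four of such a restriction, so there are polynomially many count vectors. Whenever a member is within distance one of a base, inspect the state formed by its witness and that base.

The search is **interrupted** when it stops, restarts, or splits a class. The statements below hold unless the computations described interrupt it.

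**Lemma 3** *Let the class $B$ meet $w$.*

*(a) If $(w,z,e)$ and $(w,z',e')$ are keys with $e,e'\in B$, then so is $(w,z[B\leftarrow z'],e')$.*

*(b) All bases have one parity, and all entries have the other. Each base is adjacent to an entry, and each half-edge of $B$ at $w$ is the difference between some base and some entry. Up to permutations, the adjacency graph of bases and entries is connected.*

*(c) Each entry $p$ contains exactly one circuit $C(p)$ of the relation of $N_B$ at $w$. Its positions are those $a$ for which $p\oplus a$ is a base.*

*(d) A recorded state whose hole is outside $B$ has an entry of $B$ at exactly one vertex, and bases at the other vertices that meet $B$.*

*(e) $W_B$ contains no base. If $p\in W_B$ and $p\oplus a$ is a base, then some key has this base and has its hole at $a$. In particular, $p$ is an entry.*

**Proof:** Part (a) is the second property of the partition. Part (b) follows from (C3), since every edge of $B$ is a recorded hole, and a move at $w$ goes from a base through an entry to a base. Part (c) follows from (a), (C1) and Lemma 2(c). For (d), consider the first time that a walk of (C2) brings the hole into $B$. The state is familiar, and exactly one half-edge of $B$ has changed. Part (e) follows from (C4). $\square$

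### 3.2. Splitting a Class

**Definition 4** A set $L$ of patterns of $B$ at $w$ is *regular* if it contains all the bases, is disjoint from $W_B$, and has no member containing $C(p)$ for an entry $p$.

**Lemma 4** *Let $\Lambda$ be a listed delta-matroid on the half-edges of $B$ at $w$ and one extra position $s$, closed under permutations of $B$. Suppose its projection $L$ to $B$ is regular. Suppose also that pinning $s$ gives a nonempty set $L'$ that misses a base. Then the search can be interrupted in polynomial time.*

**Proof:** Assume that $L'$ corresponds to $s=1$. If $B$ were a single edge, $L$ would consist of the base alone. So $B$ is a union of bundles. Let $N_L$ and $N'$ be $N_B$ with the relation at $w$ replaced by $L$ and $L'$, respectively.

**Step 1.** Given a state $\xi$ of $N_L$ with at most one hole, we can interrupt the search or verify that $\xi$ is a familiar state of $N_B$.

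To do so, go from a recorded state toward $\xi$ in $N_L$, by Lemma 1 or by a walk, inspecting every state. At $w$, the first flip from a familiar state gives an entry $p$. By regularity there must be a second flip, at a position of $C(p)$, and it gives a base. So we never leave $N_B$.

Each $C(p)$ is a circuit of $L$, hence of $\Lambda$. If $L'$ contained one base, then by Lemmas 2(b) and 3(b) it would contain them all. Thus $L'$ contains no base, and any state of $N'$ with at most one hole interrupts the search.

**Step 2.** Let $x$ be recorded, with its hole in $B$ and base $\beta$ at $w$. By (E) there is a position $h$ with $\beta\oplus h\in L'$. For every such $h$, the restriction $x_B\oplus h$ is a state of $N'$, and we may assume that it has two holes. List this pair of edges and keep the state. Keep the list closed under permutations. Every edge of $B$ occurs in a listed pair.

Given disjoint listed pairs $\{e,e'\}$ and $\{f,f'\}$, walk the hole $f'$ toward the state for $\{e,e'\}$. This gives a state for $\{f,e\}$ or $\{f,e'\}$, and we list that pair too. When the list stops growing, every edge of $B$ is paired with a member of every listed pair. Hence being unpaired is an equivalence relation on $B$, with at least two parts. These parts are the proposed classes.

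**Step 3.** Let $B'$ be a part, and let $x,x'$ be recorded states with holes in $B'$. We must check $x[B'\leftarrow x']$. It suffices to do this for representatives, permuted so that their holes are in $B'$.

Take the states $\hat x=x_B\oplus h$ and $\hat x'=x'_B\oplus h'$ of Step 2. The positions $h,h'$ are outside $B'$. Project $N'$ to $B\setminus B'$. Each remaining edge is paired with an edge of $B'$, so Lemma 1 applies from the projection of $\hat x'$ to that of $\hat x$.

Follow its sequence in $N'$, starting from $\hat x'$, and examine each first flip. If it allows a reduction, apply Step 1. If it allows a move into $B'$, list the new pair and return to Step 2; this happens at most $|B|^2$ times. Otherwise its circuit avoids $B'$ and is also a circuit of the projection. Then the next operation of the sequence is a move, and it is valid in $N'$.

We arrive at the state $\xi\oplus h$ of $N'$, where $\xi=x_B[B'\leftarrow x']$. Consider the circuit of $\Lambda$ contained in $(\beta,1)$. It has positions $s$ and $h$. It avoids $B'$, since Step 2 used every possible $h$. The tuple $(\xi_w\oplus h,1)$ disagrees with it only at $h$, so $\xi_w\in L$ by Lemma 2(b).

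Now apply Step 1 to $\xi$. Together with Lemma 3(a), it shows that $x[B'\leftarrow x']$ is a familiar state. When all these checks are passed, we split $B$. $\square$

### 3.3. Matroids at a Vertex

Fix $w$, and consider only the classes that meet it. Let $P$ be the set of those on which $y_w$ is an entry.

For a set $\mathcal A$ of classes, call a half-edge at $w$ **raw** if it belongs to no class of $\mathcal A$. Define a relation $\Delta_{\mathcal A}$ on the raw half-edges and on one indicator for each $A\in\mathcal A$. It is obtained from the tuples $z\in D_w$ by replacing $z_A$ with

- the value 1, allowed if $z_A\in W_A$, or
- the value 0, allowed if $z_A$ is adjacent to a member of $W_A$.

We write $\delta_A$ for the literal saying that the indicator of $A$ is 1.

The relation $\Delta_{\mathcal A}$ is a delta-matroid. To see this, describe it as the port relation of a network with constraints $z\in D_w$, $p_A\in W_A$ and $z_a\oplus p_a\oplus\varphi_a=0$. For each $A$, add the constraint that exactly one of its indicator and its variables $\varphi_a$ is 1. When the hole of a walk is at $W_A$, the patterns $p_A$ and $z_A$ differ in at most two positions. So (C4) supplies every exchange that is needed.

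Independence in $\Delta_{\mathcal A}$, and the projections used below, are computed by scanning the list of $w$. This is possible because every condition concerns either the counts of a union of bundles or a single half-edge.

Let $A\in\mathcal A$, and let $\Pi$ be an independent assignment of $\Delta_{\mathcal A-A}$ that avoids $A$. We say that $\Pi$ **blocks** $A$ if the patterns on $A$ of the tuples containing $\Pi$ form a regular set.

For an assignment $F$ to some raw half-edges, put $T=F\cup\{\delta_A:A\in\mathcal A\}$. Let $M$ be its matroid in $\Delta_{\mathcal A}$. We say that $A$ is **blocked** if every basis of $T-\delta_A$ in $\Delta_{\mathcal A-A}$ blocks it.

**Lemma 5** *Given a subset of $T-\delta_A$ that blocks $A$, in polynomial time we can interrupt the search or verify that $A$ is blocked.*

**Proof:** Extend the subset to a basis, one literal at a time. If a literal destroys regularity, it has removed a base. Pin the earlier literals and project to $A$ and the position of this literal. Then Lemma 4 applies.

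Otherwise one basis blocks $A$. If two bases differ by one exchange, Lemma 2(b) turns a tuple containing one into a tuple containing the other, without changing it on $A$. So all bases block $A$. $\square$

**Definition 5** The pair $(\mathcal A,F)$ is a *stage* if

- **(S1)** $F\cup\{\delta_A:A\in P\cap\mathcal A\}$ is a basis of $M$;
- **(S2)** for each $A\in\mathcal A$, either $A$ is blocked or $\delta_A$ is a coloop of $M$.

**Lemma 6** *The set of all classes at $w$, with $F=\emptyset$, is a stage.*

**Proof:** Let $(w,z,e)$ be a key with $e\in B$, and let $P(z)$ be the set of classes on which $z$ is an entry. We claim that the literals $\delta_A$, $A\in P(z)$, block $B$. All the bases occur by Lemma 3(a).

Suppose that some $Z\in D_w$ has $Z_A\in W_A$ for all $A\in P(z)$, and that either $Z_B\in W_B$ or $Z_B$ contains $C(p)$ for an entry $p$. Put $Z'=Z$ in the first case and $Z'=Z[B\leftarrow p]$ in the second. Let $Q=P(z)+B$.

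Take a key whose hole meets $w$, and flip the half of the hole at $w$. Consider the resulting patterns $q$ that have entries exactly on $Q$. They exist by Lemma 3(a). Choose one closest to $Z'$ on $Q$, and let $C$ be its circuit in $D_w$.

For each position $b$ of $C$, (C1) gives a key with tuple $q\oplus b$ and hole at $b$. So $b$ lies in a class $A$ for which $q_A\oplus b$ is a base. By parity, $A\in Q$. By Lemma 3(a) and (c), the part of $C$ on $A$ is exactly $C(q_A)$.

Suppose $q_b\ne Z'_b$. Exchange $q_A$ toward $Z'_A$ at $b$, within $W_A$. By Lemma 3(e) the result is another entry adjacent to the base $q_A\oplus b$. By Lemma 3(a) it gives a closer choice of $q$, which is impossible.

Thus $Z'$ contains $C$. In the second case, if $C$ meets $B$, then $p$ contains $C(q_B)$, so $C(q_B)=C(p)$. Hence $Z$ contains $C$ in both cases. This contradiction proves the claim, and Lemma 5 gives (S2).

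The literals of $P(z)$ are independent in $M$, and by the claim they span $\delta_B$. Follow the walk of (C2) from $y$ to any class. When a move at $w$ takes the hole from a class $B$ to another class $A$, the set $P(z)$ becomes $P(z)+B-A$. This does not change its span. So the literals of $P$ span every $\delta_B$, which is (S1). $\square$

To **release** a class means to remove it from $\mathcal A$.

**Lemma 7** *Suppose (S2) holds and $A\in\mathcal A$.*

*(a) $T-\delta_A$ has the same independent subsets in $\Delta_{\mathcal A}$ and in $\Delta_{\mathcal A-A}$.*

*(b) (S2) still holds after releasing $A$.*

**Proof:** (a) Independence in $\Delta_{\mathcal A}$ implies independence in $\Delta_{\mathcal A-A}$. For the converse there are two cases.

**Case 1.** $A$ is blocked. Then every basis in $\Delta_{\mathcal A-A}$ is compatible with a base of $A$, and a base is adjacent to a member of $W_A$.

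**Case 2.** $\delta_A$ is a coloop. Let $\Pi+\ell$ be independent in $\Delta_{\mathcal A-A}$, and assume by induction that $\Pi$ is independent in $M$. Then some tuple containing $\Pi$ has its pattern on $A$ in $W_A$. If it does not contain $\ell$, apply (E) at $\ell$ toward a tuple containing $\Pi+\ell$. At most one position of $A$ changes, so $\Pi+\ell$ is independent in $M$.

(b) Suppose $\delta_B$ is not a coloop of $M\setminus\delta_A$. Take a basis $\Pi$ of $T-\delta_A-\delta_B$ in $M$, and extend it to a basis $\Pi^0$ of $T-\delta_B$. By (S2) and (a), $\Pi^0$ gives a regular set $L^0$ of patterns on $B$ in $\Delta_{\mathcal A-B}$. Let $L\supseteq L^0$ be the set given by $\Pi$ in $\Delta'=\Delta_{\mathcal A-A-B}$. Since $\Pi$ spans $\delta_B$, part (a) shows that $L\cap W_B=\emptyset$.

Let $p$ be an entry and $p\oplus a$ a base. Then $\Pi\cup p$ contains a circuit $C$ of $\Delta'$. Take a tuple of $\Delta'$ that shows $p\oplus a\in L^0$. It disagrees with $C$ only at $a$. For any other position $b$ of $C$ in $B$, Lemma 2(b) lets us flip $a$ and $b$ without changing the pattern on $A$. Thus $p\oplus b\in L^0$, so $b$ is a position of $C(p)$.

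Hence $C\subseteq\Pi\cup C(p)$, and no member of $L$ contains $C(p)$. So $L$ is regular, and Lemma 5 applies. $\square$

Fix a target tuple $t\in D_w$, and consider tuples $z\in D_w\cap[y_w,t]$. A class is **untouched** if $z$ agrees with $y_w$ on it. A stage $(\mathcal A,F)$ **certifies** $z$ if

- all classes of $\mathcal A$ are untouched;
- all untouched classes outside $P$ belong to $\mathcal A$;
- both $z$ and $t$ contain $F$.

The stage of Lemma 6 certifies $y_w$.

**Lemma 8** *Let $z$ be certified, and let $s\in z\triangle t$ lie in no untouched class of $P$. In polynomial time we can find $b\in z\triangle t$ and a stage that certifies $z\oplus\{s,b\}\in D_w$. The position $b$ lies in no untouched class outside $P$, except possibly the class of $s$.*

**Proof:** If $s$ lies in a class of $\mathcal A$, release it. This class is outside $P$, so we still have a stage. Then repeat the following operations as long as possible.

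- If some $\delta_A$ is a coloop, release $A$. By (S1), $A\in P$.
- If there is no such coloop, add to $F$ a new raw literal common to $z$ and $t$.

Both operations preserve the stage conditions, by Lemmas 5 and 7. At the end, all classes of $\mathcal A$ are blocked, no $\delta_A$ is a coloop, and $F$ consists of all raw literals common to $z$ and $t$.

If $z\oplus\{s,b\}\in D_w$ for a raw $b\in z\triangle t$, we are done. Assume there is no such $b$, and let $\ell$ be the literal of $t$ at $s$. By (E),

$$\text{no tuple of } D_w \text{ contains } F+\ell \text{ and agrees with } z \text{ on the classes of }\mathcal A. \tag{5}$$

Let $I$ be the basis in (S1). We claim that $I+\ell$ is dependent in $\Delta_{\mathcal A}$. Suppose instead that $Z\in D_w$ shows it to be independent.

Form an auxiliary network. Its central relation is $D_w$, with $F$ pinned and the other raw positions projected out. For each $A\in\mathcal A$, the half-edges of $A$ join the center to a vertex with relation $W_A$. Call a state *balanced* if it has $|\mathcal A\setminus P|$ holes, all in different classes. Both $z$ and $Z$ give balanced states. The classes without holes in a balanced state give, together with $F$, a basis of $M$.

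A balanced state allows no reduction and no move into another class that has a hole. Either would give a larger independent set, in $\Delta_{\mathcal A}$ or in some $\Delta_{\mathcal A-A}$, and this is impossible by Lemma 7(a). So moves preserve balance, and (C4) supplies all the exchanges needed in walks.

Every edge is a hole of a balanced state. Indeed, for its class $A$, extend $F$ to a basis of $M$ that avoids $\delta_A$. This basis blocks $A$, and we apply Lemma 3(b).

By Lemma 1, moves connect the two balanced states. Each move at the center flips two positions of a circuit of the central relation. This circuit avoids the projected positions. By Lemma 2(b), the move does not change their possible values. Thus the central tuple of $z$ is compatible with $\ell$, as that of $Z$ is. This contradicts (5) and proves the claim.

Add $\ell$ to $F$. All classes remain blocked by Lemma 5, and the rank of $M$ is unchanged. By (E), $z'=z\oplus\{s,b\}\in D_w$ for some $b\in z\triangle t$, and $b$ lies in a class $A\in\mathcal A$.

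If $A\notin P$, then $z'$ shows that $I+\ell$ is independent in $\Delta_{\mathcal A-A}$, contrary to the claim and Lemma 7(a). So $A\in P$, and $z'$ shows that $I+\ell-\delta_A$ is a basis. Releasing $A$ gives the required stage. $\square$

### 3.4. Completing the Search

For each vertex $w$ and each vector in its list, choose a tuple $t$ with these counts that is comparable with $y_w$ in every bundle. Starting from $y_w$, apply Lemma 8 for every permitted $s$, and repeat with the resulting tuples. Keep one tuple and one stage for each count vector.

This takes polynomial time. Two tuples of $[y_w,t]$ with the same counts differ by a permutation that fixes $y_w$ and $t$. Such a permutation respects the partition and the set $P$. So the permuted copies of the kept tuples form a family in which the exchange of Lemma 8 can always be repeated.

There are at most $|H|$ splits between two restarts. Hence in polynomial time we either find a solution or complete all the computations without interruption. It remains to prove (★) in the second case.

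Let $t$ be a solution, permuted so that it is comparable with $y$ in every bundle. Start from the state $y$, and call a class *intact* while it is untouched at all vertices. As long as the current state differs from $t$ at a half-edge $s$ outside the intact classes, apply the exchange of Lemma 8 to $s$.

By Lemma 8, a class can first be touched only at a vertex where $y$ has an entry of it. By Lemma 3(d) there is at most one such vertex. Therefore the hypothesis on $s$ always holds. The class of $g$ has no entry in $y$, so it stays intact.

Each exchange brings us closer to $t$. The final state agrees with $y$ on the intact classes and with $t$ elsewhere, so it satisfies (★). This completes the proof of Theorem 1. $\square$

## 4. Algorithm for the Factor Problem

Let $x$ be a state with one hole in a network without ports. For an edge set $H$ containing the hole, let $N_H$ be the network with all other edges pinned as in $x$.

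**Definition 6** The set $H$ is *explored* if, for each of its edges, we know a state of $N_H$ with only that hole. An *exit* is a state whose only hole is an edge $f\notin H$, and which differs from $x$ outside $H$ only in one half of $f$.

**Algorithm 4.1**

1. Project out all the edges of the binary network.
2. Restore the edges one at a time, bundle by bundle, extending the current solution to a state $x$. If the new edge $e$ is a hole, set $H=\{e\}$ and try both values of $e$.
3. While $N_H$ has no solution, find an exit. If there is none, report infeasibility. Otherwise add its hole to $H$ and test the new $N_H$.
4. Continue Step 2 with the solution found.

The next two subsections give the procedures needed in Step 3.

### 4.1. Procedure for Finding an Exit

**Lemma 9** *If $H$ is explored and $N_H$ has no solution, then in polynomial time we can find an exit or conclude that there is none.*

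**Proof:** Try every half-edge outside $H$ whose vertex $w$ meets $H$. Let $D$ be the relation of $N_H$ at $w$, and let $D'$ be the relation when that half-edge is flipped. The union $D\cup D'$ is a projection of a delta-matroid. Let $R$ be the port relation of $N_H-w$. We use the same letters for the sets of count vectors. We know that $R\cap D=\emptyset$, and we seek a vector in $R\cap D'$.

Call a vector *near* if it is within distance one of $D\cup D'$, and a *candidate* if it is within distance three. We keep a set $K\subseteq R$ with witnesses. Initially it comes from the known states with holes at $w$. Let $\lambda(X)$ be the distance from $X$ to $K$.

For every near $X$, every near $Y\in K$, and every step $a$ from $X$ toward $Y$, do the following.

1. Take $Y_0\in K$ nearest to $X$. While a coordinate of $Y_0$ is outside $[X,Y]$, exchange toward $Y$ in that coordinate. This never increases the distance to $X$.
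2. Apply Theorem 1 to $(Y_0,X,g)$ for every step $g$ from $Y_0$ toward $X$.
3. If $Y_0$ and $X$ agree in the coordinate of $a$, also apply it to $(Y_0,X+a,g)$ for these $g$. Then exchange $Y_0$ toward $Y$ with first step $a$, obtaining $Y_1$.

If a vector produced here lowers $\lambda$ for some candidate, add it to $K$ and begin again. This happens polynomially many times. At the end, no vector produced is closer to a candidate than $K$ is.

Now let $X\in R$ be near. The calls in item 2 cannot return a vector, so $X-g\in R$ for all those $g$. In particular,

$$\text{if }\lambda(X)>0,\text{ then } X \text{ has a neighbor in } R \text{ with smaller }\lambda. \tag{6}$$

We also claim that

$$X\text{ can be exchanged toward } Y \text{ in } R,\text{ with first step } a,\text{ without increasing }\lambda. \tag{7}$$

**Case 1.** The step $a$ leads toward $Y_0$. Then $X+a$ works by item 2.

**Case 2.** We have $\lambda(X)=0$. Then $Y_0=X$, and $Y_1$ works.

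**Case 3.** Otherwise, exchange $X$ toward $Y_1$ in $R$ with first step $a$. If two steps are made, the result is within distance $\lambda(X)$ of $Y_1$, so it works. If only $a$ is made, the result works unless $\lambda(X+a)=\lambda(X)+1$. In that event the calls in item 3 cannot return a vector. So $X+a-g\in R$ for a step $g$ from $Y_0$ toward $X$, and this vector works.

Suppose that $R\cap D'\ne\emptyset$, and choose $X$ in it with the smallest $\lambda$. We show that $X\in K$.

Consider the network with two vertices $R$ and $D$. It has no solution, and each edge is the hole of a known state. By Lemma 1, all its states with one hole have the same parity at $R$. By (E), $X$ is adjacent to $D$, so $X$ has that parity.

If $\lambda(X)>0$, let $X'$ be the neighbor given by (6). Then $(X',X)$ gives a state $u$ with one hole in the network with vertices $R$ and $D\cup D'$. It has the opposite parity at $R$. Run the proof of Lemma 1 from $u$ to a known state $v$, using (7) for all exchanges at $R$.

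The counts of $v$ at $R$ stay in $K$, and those of $u$ keep $\lambda<\lambda(X)$. A reduction would contradict $R\cap D=\emptyset$ or the choice of $X$. So moves lead from $u$ to $v$, which contradicts their parities. Hence $X\in K$, and we find an exit by scanning $K$. $\square$

**Lemma 10** *Let $Y$ be a pattern of a binary port relation $R$, given with a witness, and let $a\ne b$ be ports. If $Y\oplus a\notin R$, then in polynomial time we can decide whether $Y\oplus\{a,b\}\in R$ and find a witness.*

**Proof:** Pin the other ports as in $Y$. Join $a$ and $b$ to vertices that accept only their values in $Y\oplus a$. This network has no solution, and the witness is a state with hole $a$. Grow an explored set by Lemma 9 until there is no exit. If some state has the single hole $b$, then $b$ is explored, since otherwise a walk toward that state would give an exit. $\square$

If $Y\oplus a\in R$, the procedure still ends in polynomial time, and any witness it returns is valid.

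### 4.2. Procedure for Testing a New Edge

**Lemma 11** *Suppose $H$ is explored, $N_H$ has no solution, and $x'$ is an exit with hole $f$. In polynomial time we can find a solution of $N_{H+f}$ or conclude that there is none.*

**Proof:** Cut $f$ into two edges $f_1,f_2$, each ending at a new vertex that accepts only the value of $f$ in $x$. Call this network $N^\circ$, and let $f_1$ be the hole of $x'$. The network has no solution. By Lemma 1,

$$\text{every state of } N^\circ \text{ with one hole has the same parities as } x'. \tag{8}$$

The lemma applies because such a state can differ from $x'$ on $f_2$ only if $f_2$ is its own hole.

For each old vertex $w$, contract all the other old vertices into one vertex, whose relation $R$ is their port relation. Call the resulting network $N^*$. Starting from the pattern of $x'$ at $R$, apply the procedure of Lemma 10 to all pairs of ports, and repeat with the patterns found. Keep one pattern for each count vector, and only those that extend to a state of $N^*$ with at most two holes. There are polynomially many of them. Check whether one of them, together with a tuple of $w$, gives a solution of $N_{H+f}$.

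Suppose a solution exists. Walking from $x'$ toward it gives a solution $t$ whose parity differs from that of $x'$ at exactly one vertex $w$. We show that the search for this $w$ succeeds.

Since $N_H$ has no solution, $t$ changes $f$. So in $N^*$ it has the two holes $f_1,f_2$. Walk the hole $f_2$ toward $x'$. The two states agree on $f_1$, so the walk ends with a reduction that flips one half-edge. By (8), this happens at $w$. Then continue to $x'$ by the moves of Lemma 1.

Read this sequence backward. It goes from $x'$ to $t$. Every state on it has one hole, or has two holes and the wrong parity at $w$. Consider one of its moves $Y\to Y\oplus\{a,b\}$ at $R$, where $a$ is a half of the hole being moved. If $Y\oplus a\in R$, we get a solution of $N^\circ$, or a state with one hole that violates (8). Thus $Y\oplus a\notin R$, and Lemma 10 finds the move. So the search reaches the pattern of $t$, up to a permutation. $\square$

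### 4.3. Correctness of the Algorithm

**Theorem 2** *Algorithm 4.1 solves the factor problem with explicitly listed jump systems in time polynomial in the size of the input.*

**Proof:** The binary network has polynomially many edges. At most one bundle is partly restored at any time, so the projected lists have polynomial length.In Step 3 the set $H$ is explored and $N_H$ has no solution, so Lemmas 9 and 11 apply. Each iteration enlarges $H$. Suppose the current network has a solution. A walk from $x$ toward it cannot end inside $H$, and it gives an exit when it first leaves $H$. So a report of infeasibility is correct for the current network, and hence for the original one. $\square$

## 5. Complexity of Team Assignment

**Theorem 3** *Team assignment is solvable in polynomial time when all the lists are explicitly given jump systems. If $J$ is any fixed list that is not a jump system, then the problem with lists $J$ and $\{(0,0),(1,1)\}$ is NP-hard, even with unit weights.*

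**Proof:** Write each sum in (2) and (3) as a chain of relations $a+b=c$, with all variables between 0 and the number of agents. Restrict each $x_{pr}$ and each sum $u_p=\sum_r x_{pr}$ to $\{0,1\}$. These relations are jump systems of polynomial size. We get a network with ports $u_p$.

The feasible vectors $u$, if there are any, form a delta-matroid. By the greedy theorem for delta-matroids [7], the following rule is optimal. Take the agents in decreasing order of $|c_p|$. Fix $u_p$ to the value preferred by the objective if this is still feasible, and to the other value otherwise. Theorem 2 performs the feasibility tests.

For hardness, let $\alpha,\beta\in J$ and a step $s$ violate Definition 1. Replace $\beta$ by a point of $J\cap[\alpha+s,\beta]$ nearest to $\alpha$. Then $\beta$ is the only point of $J$ in $[\alpha+s,\beta]$, and $k=\|\beta-\alpha\|_1\ge3$. We reduce from perfect $k$-dimensional matching, assuming that every element occurs in a tuple.

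For each tuple, create a task with list $J$. Give each role $r$ of it $\min(\alpha_r,\beta_r)$ private agents and $|\alpha_r-\beta_r|$ *slots*. Number the slots $1,\dots,k$, with slot 1 in the coordinate of $s$. A slot consists of an agent and a paired task. The agent is qualified for $r$ and for the first role of the paired task. The second role of that task is the *flag* of the slot.

Call a slot *switched* if its flag is empty when $\beta_r>\alpha_r$, or filled when $\beta_r<\alpha_r$. When all agents are assigned, each switched slot contributes one step from $\alpha$ toward $\beta$.

Suppose an element of the $i$-th ground set occurs in $m$ tuples. Add agents qualified for the flags of their $i$-th slots: $m-1$ agents if $\beta_r>\alpha_r$ for the role $r$ of these slots, and one agent otherwise. If all agents are assigned, exactly one of these $m$ slots is switched.

A task whose first slot is switched has its staffing in $[\alpha+s,\beta]$, so all its slots are switched. The tuples of these tasks therefore form a perfect matching. Conversely, a perfect matching gives an assignment of all agents, with staffing $\beta$ on its tuples and $\alpha$ on the others. $\square$

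**Corollary 1** *Let $\Gamma$ be a finite set of nonempty Boolean relations that contains both unary constants. The edge CSP over $\Gamma$ is polynomial if $\Gamma$ belongs to one of Schaefer's tractable classes or consists of delta-matroids. Otherwise it is NP-complete.*

**Proof:** The tractable cases follow from [16] and Theorem 2. In the remaining case, the unrestricted CSP over $\Gamma$ is NP-hard [16]. Feder [9] proved that the edge CSP is then NP-hard too, provided that $\Gamma$ contains both constants and a relation that is not a delta-matroid (see also [12], Theorem 7). $\square$

## 6. Future Directions

The main remaining question concerns weights on arcs. They can be handled for one-dimensional lists ([4] [5] [6]), but our arguments do not give an algorithm for arbitrary jump systems.

Our algorithm has a large polynomial running time, and a faster one would be useful. It would also be interesting to find a min-max formula that certifies infeasibility more directly than a run of the algorithm does.
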